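# Partial Barriers Are Almost Optimal for Distributed Convex Learning on Every Data-Independent Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial barrier lets the master of a distributed system proceed once some of its workers have answered. We determine, up to a subpolynomial factor, how accurately one can learn from any given pattern of answers. Each of $N$ workers holds $n$ i.i.d. samples of a convex $G$-Lipschitz loss on a convex set of radius $R$ in $\mathbb R^d$. The times at which jobs start and finish are arbitrary, but independent of the data and of the algorithm's random choices. Cut time into intervals, charge $\sqrt{1+W}$ for an interval in which $W$ distinct workers start and finish a job, and let $\Theta$ be the least total charge. We give one algorithm whose expected excess risk is at most $(dnN)^{o(1)}GR/(\sqrt n\,\Theta)$ on every nonempty schedule. It uses partial barriers of varying size, needs no delay bound, and knows nothing about the schedule. Conversely, in polynomially large dimension, every randomized algorithm based on gradient and proximal calls has worst-case excess risk $\Omega(GR/(\sqrt n\,\Theta\log N))$, even if it knows the schedule.

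## 1. Introduction

Large training sets are commonly spread at random over many machines, whose response times differ and fluctuate. Suppose that worker $i\in\{1,\dots,N\}$ holds samples $\omega_{i1},\dots,\omega_{in}$ from a common distribution, and let

$$f_i(x)=\frac1n\sum_{s=1}^n\ell(x;\omega_{is}),\qquad F(x)=\mathbb E\,\ell(x;\omega). \tag{1}$$

The goal is a point $x$ in a convex set $X$ with small *excess risk* $F(x)-\min_XF$. A single machine holding all the data attains the order $1/\sqrt{nN}$. The standard distributed approach is to minimize $\sum_if_i$ by the consensus form of the alternating direction method of multipliers (ADMM) (Boyd et al., 2011). Every iteration then waits for the slowest worker.

Zhang & Kwok (2014) relaxed this wait with two rules. Under a *partial barrier*, the master needs only $S$ answers per iteration. Under *bounded delay*, it must hear from every worker once in $\tau$ iterations. Their work raises a basic question: how much is a partially synchronized computation worth? Fast workers can perform many iterations, but they see the same data each time. Slow workers bring new data, but rarely, and perhaps never again.

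In this paper, we answer the question for Lipschitz convex losses, i.i.d. data and data-independent timing. Every schedule has an explicit *value* $\Theta$. In high dimension and with oracle access to the losses, its optimal excess risk is $1/(\sqrt n\,\Theta)$ up to a subpolynomial factor. A single algorithm attains this on all schedules.

The algorithm has two ingredients.

1. The barrier size follows a fixed recursive pattern. For a target value $\theta$, about $\theta/\sqrt S$ barriers have size about $S$, on every scale of $S$.
2. The iterate is repeatedly made *independent* of the data used at the small barriers, so that those data can be used again. This requires no particular worker to answer twice.

Section 2 discusses earlier work. Section 3 defines the value of a schedule and describes the algorithm. Section 4 states the upper and lower bounds, Section 5 works out three families of schedules, and Section 6 concludes. Proofs are in the appendices.

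## 2. Related Work

### 2.1. Asynchronous Distributed Optimization

Zhang & Kwok (2014) state an $O(N\tau/(ST))$ bound on a Lagrangian gap after $T$ iterations, assuming equal arrival probabilities. Chang et al. (2016) and Combettes & Eckstein (2018) prove convergence of other splitting methods under bounded delay. For periodic updates, Zhang & Jaillet (2025) obtain rates that depend on the average update period rather than the largest.

Tight bounds that depend on the timing are known for stochastic gradient oracles, both with fixed speeds (Tyurin & Richtárik, 2023) and with varying speeds (Tyurin, 2025); see also Woodworth et al. (2018). In the homogeneous version of that model, every job draws a new sample, so one fast worker can replace all the others. In the heterogeneous version, slow workers dominate the complexity, and standard similarity assumptions do not remove this dependence at high accuracy (Tyurin, 2026). Model (1) lies between the two: workers are statistically alike, but each has a finite data set.

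### 2.2. Distributed Learning with Finite Local Data

Model (1) is studied by Shamir & Srebro (2014). Statistical preconditioning reduces the number of rounds for smooth losses by using concentration of the local Hessians (Shamir et al., 2014; Zhang & Xiao, 2015; Hendrikx et al., 2020). The methods of Lee et al. (2017) and Wang et al. (2017) instead consume fresh samples as they proceed. Arjevani & Shamir (2015) and Lee et al. (2017) prove lower bounds on the number of rounds.

Our setting differs in two respects. First, those methods repeatedly collect a gradient from a fixed set of workers, whereas a general schedule may contain no such set. Second, our losses may be nonsmooth and $d$ may greatly exceed $nN$, so Hessian concentration is unavailable.

## 3. Learning with Nested Partial Barriers

### 3.1. Schedules and Their Value

A *schedule* $\mathcal S$ is a finite set of jobs $(i,s,e)$ with $0\le s<e$. In such a job, worker $i$ reads from the master at time $s$, and its answer arrives at time $e$. The master computes instantly, so what is read at time $s$ may depend on all answers that arrive by time $s$. Jobs may overlap, and workers may join late or fail permanently.

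Let $W(u,v)$ be the number of distinct workers that have a job with $u\le s$ and $e<v$. The *value* of the schedule is

$$\Theta=\min\Big\{\sum_{l=1}^L\sqrt{1+W(t_{l-1},t_l)}\ :\ L\ge1,\ \ 0=t_0<t_1<\dots<t_L=\infty\Big\}. \tag{2}$$

Taking $L=1$ shows that $\Theta\le\sqrt{N+1}$.

### 3.2. Updating $x$ by the Worker

At the start of a job, the worker reads the query currently posted by the master. A query contains a penalty $\beta'$ and one or two points $y$. For each point, the worker returns

$$x_i(y;\beta')=\arg\min_{x\in X}\ f_i(x)+\frac{\beta'}2\|x-y\|^2. \tag{3}$$

This is the local step of ADMM, with the multiplier absorbed into $y$. The worker keeps no state.

Unless stated otherwise, the penalty is the number $\beta$ given below. Let $\varphi_i(y)$ be the corresponding minimum value in (3), and let $\Phi=\mathbb E\varphi_i$. Then $\varphi_i$ is convex and $\beta$-smooth, and $\nabla\varphi_i(y)=\beta(y-x_i(y;\beta))$. For a set $B$ of workers, $\varphi_B$ denotes the average of their $\varphi_i$.

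### 3.3. Updating $z$ by the Master

A *barrier of size $S$* posts a query and waits until $S$ distinct workers have answered that query. Answers to earlier queries are discarded.

The master performs successive *runs* with targets $\theta=1,2,4,\dots$, and reports the output of the last completed run. The run with $\theta=1$ is one barrier of size one, and outputs $x_i(0;2G/(R\sqrt n))$.

For $\theta\ge2$, let $a$ be the least integer such that $a\ge4$ and $a^3\ge\log_2(dn\theta)$. Set

$$b=2^{a^2},\quad J=2+\lceil\log_b\theta\rceil,\quad K=20a^2b,\quad D=20a,\quad \beta=\frac{3G\theta}{R\sqrt n}.$$

For levels $j=0,\dots,J$, set

$$\mu_j=\beta b^{4-2j},\qquad m_j=b^{2j+6},\qquad S^{(j)}=2(J+1)4^DKm_j,$$

and for $j\ge1$ let $\nu_j=\mu_{j-1}-\mu_j$.

At the start of a run, every worker is unmarked and receives an independent uniform *color* in $\{0,\dots,J\}$. To obtain a *level-$j$ batch* for a query, the master executes a barrier of size $S^{(j)}$. Among the responders it selects the $m_j$ lowest-numbered unmarked workers of color $j$, and marks them. If there are too few, it selects any $m_j$ responders, and we say that a *shortage* has occurred.

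Given $(y,g)$, the task at level $j$ is to approximate the solution $P_j(y,g)$ of

$$\nabla\Phi(x)-\nabla\Phi(y)+\mu_j(x-y)+g=0. \tag{4}$$

We also use the rounding map $\mathrm{Round}_\Delta(x)=\Delta\lfloor x/\Delta+\xi\rfloor$, applied coordinatewise, with a new uniform shift $\xi\in[0,1]^d$ at each use. The map $\mathrm{Round}_0$ is the identity.

**Algorithm 1.** One run of the master.

1. Set $z_{J+1}=0$.
2. For $j=J,\dots,1$: unmark color $j$, obtain $g=\nabla\varphi_B(z_{j+1})$ from a level-$j$ batch $B$, and set $z_j=\mathrm{Solve}_j(z_{j+1},g)$.
3. Output $x_i(z_1;\beta/2)$, where $i$ is the first member of a level-0 batch.

**Algorithm 2.** $\mathrm{Solve}_j(y,g)$.

1. If $j=0$, return $y-g/\mu_0$.
2. Set $x^0=c^0=y$ and $\Delta=\|g\|/(\mu_0\sqrt d\,b^{J+6})$.
3. For $t=0,\dots,K-1$: unmark color $j-1$, and set
$$x^{t+1}=\mathrm{Round}_\Delta\big(\mathrm{Refine}_{j,D}(y,\ g+\nu_j(y-c^t))\big),\qquad c^{t+1}=x^{t+1}+\tfrac{b-1}{b+1}(x^{t+1}-x^t).$$
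4. Return $x^K$.

**Algorithm 3.** $\mathrm{Refine}_{j,q}(y,g)$.

1. If $q=0$, return $\mathrm{Solve}_{j-1}(y,g)$.
2. Set $y'=\mathrm{Refine}_{j,q-1}(y,g)$.
3. From a level-$j$ batch $B$, obtain $g'=g+\nabla\varphi_B(y')-\nabla\varphi_B(y)+\mu_{j-1}(y'-y)$.
4. Return $\mathrm{Refine}_{j,q-1}(y',g')$.

The sequence of barrier sizes is deterministic. It depends neither on the data nor on which workers answer.

### 3.4. Discussion

Algorithm 2 is an accelerated proximal point method (Güler, 1992; Lin et al., 2015). Problem (4) uses the gradient correction of Shamir et al. (2014), and step 3 of Algorithm 3 is the gradient recursion of Nguyen et al. (2017). Randomly shifted rounding was used by Saks & Zhou (1999) to recycle random bits in a recursion, and by Impagliazzo et al. (2022) to make learning replicable.

Rounding erases the influence of the lower levels only if the point being rounded is extremely close to some point that does not depend on them. The exact solution of (4) cannot serve as that point, because sampling noise keeps us too far from it. Neither can the solution for a fixed batch, because that batch may never answer again.

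Algorithm 3 is the new step that overcomes this. Its sampling noise does not decrease with $q$, but its *dependence on the lower levels* does. Each doubling of the work divides that dependence by at least $b$ (Lemma A.2).

## 4. Convergence Analysis

**Assumption 4.1.** The set $X\subset\mathbb R^d$ is nonempty, closed, convex and contained in the ball of radius $R$ around the origin. The losses $\ell(\cdot;\omega)$ are convex and $G$-Lipschitz on $X$, with finite mean. The $nN$ samples are i.i.d. The schedule is fixed independently of the samples and of the algorithm's random choices.

The first result shows that a barrier of size $S$ can be priced at $\sqrt S$, whichever workers answer it.

**Proposition 4.2.** *Under Assumption 4.1, a completed run with target $\theta$ has expected excess risk at most $4GR/(\sqrt n\,\theta)$. Its barrier sizes $S_1,S_2,\dots$ satisfy*

$$\sum_l\sqrt{S_l}\le\theta\exp\big(O(\log^{2/3}(2dn\theta))\big).$$

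**Theorem 4.3.** *Under Assumption 4.1, on every nonempty schedule, the point $\hat x$ reported by the master satisfies*

$$\mathbb EF(\hat x)-\min_XF\ \le\ \frac{GR}{\sqrt n\,\Theta}\exp\big(C_0\log^{2/3}(2dnN)\big),$$

*where $C_0$ is an absolute constant.*

The theorem applies to the jobs completed by any given time, so it is an anytime guarantee.

For the converse, we allow the algorithm much more freedom. In an *oracle call*, a worker chooses nonnegative weights $p_s$ and a closed strongly convex function $r$ whose domain meets $X$. It receives the minimizer over $X$ of $\sum_sp_s\ell(\cdot;\omega_{is})+r$, together with the values and subdifferentials of its $n$ losses at that point. This includes (3) and ordinary gradient evaluations. An *oracle algorithm* accesses the losses only through such calls, at most $Q$ per job. It may be randomized, may know the schedule, and may send messages of any length.

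**Theorem 4.4.** *There are absolute constants $c,C_1>0$ with the following property. Let $\mathcal S$ be a nonempty schedule, let $d\ge C_1(nN)^3\log(2Q|\mathcal S|)$, and let $X$ be the ball of radius $R$. For every oracle algorithm, some problem satisfying Assumption 4.1 has*

$$\mathbb EF(\hat x)-\min_XF\ \ge\ \frac{c\,GR}{\sqrt n\,\Theta\log(N+1)}.$$

Our algorithm is an oracle algorithm with $Q=2$. The form of (2) can be understood as follows.

- The $W$ workers active in an interval hold $nW$ samples. However fast they are, they miss features of the problem that are much rarer than $1/(nW)$. The interval is therefore worth at most about $\sqrt W$ synchronous rounds.
- An interval containing no complete job is worth at most about one round.
- These limits add up over time. Theorem 4.3 shows that, up to a subpolynomial factor, there are no others.

For $T$ synchronous rounds, $\Theta=\min\{T+1,\sqrt{N+1}\}$. This recovers the $1/T$ rate of synchronous ADMM, down to the statistical limit.

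We next specialize to the rules of Zhang & Kwok (2014). In an *$(S,\tau,T)$-schedule*, all workers are served at time $0$, and at least $S$ are served at each of the times $1,\dots,T$. Every worker is served in any $\tau$ consecutive times. Jobs run between successive services of a worker.

**Corollary 4.5.** *Let $T\ge\tau\ge N/S$. The least value of an $(S,\tau,T)$-schedule is within absolute constant factors of $\min\{\sqrt N,\ T/(N/S+\tau/\sqrt S)\}$. Hence, in the setting of Theorem 4.4 and up to a factor $(dnN)^{o(1)}$, the minimax excess risk on the worst such schedule is*

$$\frac{GR}{\sqrt n}\left(\frac1{\sqrt N}+\frac N{ST}+\frac\tau{\sqrt S\,T}\right).$$

Thus $N/S$ and $\tau$ enter additively, and the cost of delay is divided by $\sqrt S$ even when almost all workers are slow. The bound $O(N\tau/(ST))$ of Zhang & Kwok concerns arbitrary $f_i$ and a different error measure, so neither result implies the other.

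## 5. Examples

### 5.1. Constant Speeds

Suppose that worker $i$ runs consecutive jobs of length $\tau_i$ during $[0,T]$, where $\tau_1\le\dots\le\tau_N$. Put $\tau_{N+1}=\infty$ and

$$\Theta_0=\min_{1\le m\le N+1}\sqrt m\,(1+T/\tau_m).$$

Cutting at the multiples of $\tau_m$ gives $\Theta\le\Theta_0$. Conversely, an interval with $W=m-1$ covers at most a fraction $\min\{1,2\tau_m/T\}\le3\sqrt m/\Theta_0$ of $[0,T]$. Hence $\Theta\ge\Theta_0/3$.

### 5.2. A Fixed Barrier Size Is Not Enough

Let $N=M^4$ and $T=M^2$, with $M\ge2$. Give $M^2$ workers jobs of length $1$, and the others jobs of length $M$. By Section 5.1, $\Theta\ge\sqrt N/3$.

Consider a method that uses a single barrier size $S$ and discards late answers. If $S\le M^2$, it hears from only $M^2$ workers. If $S>M^2$, it can be simulated in $M$ synchronous rounds. In either case it effectively runs on a schedule of value at most $M+1$. By Theorem 4.4, it loses a factor $N^{1/4-o(1)}$ when $n$ and $d$ are polynomial in $N$ and $d$ is large enough.

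### 5.3. The Order of Rounds Matters

Let $N=16^k$. For $t=1,\dots,\sqrt N$, let $4^{v(t)}$ workers run a job from time $t-1$ to time $t$, where $2^{v(t)}$ is the largest power of two dividing $t$. There are fewer than $2N$ jobs in total. An interval containing $h\ge2$ of the times $0,\dots,\sqrt N$ contains a round with $2^{v(t)}\ge h/2$. Therefore $\Theta\ge\sqrt N/2$, *whichever workers take part*. Full synchronization needs order $N^{3/2}$ jobs to reach this value.

Now let every round use the lowest-numbered workers, and sort the rounds by size. Place all rounds of size at most $\sqrt N$ in one interval, and cut at every later integer. This gives $\Theta\le3N^{1/4}$. Sorting changes neither the number nor the lengths of any worker's jobs, so per-worker speeds do not determine the attainable risk.

## 6. Conclusion

For Lipschitz convex learning with i.i.d. data and data-independent timing, the quantity (2) determines the high-dimensional minimax risk of every nonempty schedule in the oracle model, up to a subpolynomial factor. Partial barriers of varying size attain it without any delay bound. The constants in the algorithm are far too large for practical use. It remains open whether the overhead can be made polylogarithmic, or independent of $d$.

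## Appendix A. Proof of the Upper Bound

### A.1. Preliminaries

We use standard facts about the Moreau envelope $\min_x\{H(x)+\frac\nu2\|x-y\|^2\}$ of a closed convex function $H$. It is convex and $\nu$-smooth, and it has the same minimizers as $H$. Its gradient is $\nu(y-p)$, where $p$ attains the minimum. If $H$ is $\mu$-strongly convex, the envelope is $\mu\nu/(\mu+\nu)$-strongly convex.

The first lemma is the stability argument of Bousquet & Elisseeff (2002).

**Lemma A.1.** *For fixed $y$ and $x=x_i(y;\beta')$, we have $\mathbb EF(x)\le\mathbb Ef_i(x)+2G^2/(n\beta')$. Moreover, $\mathbb E\|\nabla\varphi_i(y)-\nabla\Phi(y)\|^2\le\sigma^2:=2G^2/n$.*

*Proof.* Replacing $\omega_{is}$ by an independent copy changes the objective in (3) by a $2G/n$-Lipschitz function. The new minimizer $x^{(s)}$ is therefore within $2G/(n\beta')$ of $x$. Since $\mathbb EF(x)=\mathbb E\ell(x^{(s)};\omega_{is})$, averaging over $s$ gives the first claim. The replacement moves $\nabla\varphi_i(y)$ by at most $2G/n$, so the Efron–Stein inequality gives the second. ∎

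Write $|Y|_2=(\mathbb EY^2)^{1/2}$ and $\gamma=b^{-6}$. Let $\varepsilon_i=\nabla\varphi_i-\nabla\Phi$ and $\varepsilon_B=\nabla\varphi_B-\nabla\Phi$. With $\Gamma_j(x)=\nabla\Phi(x)+\mu_jx$, equation (4) says that $\Gamma_j(P_j(y,g))=\Gamma_j(y)-g$. Define a metric by

$$\rho_j(x,x')^2=\mu_j\|x-x'\|^2+\beta^{-1}\mathbb E\|\varepsilon_i(x)-\varepsilon_i(x')\|^2,$$

where the expectation is over an independent worker. Clearly $\rho_j\le\rho_{j-1}\le b\rho_j$.

Cocoercivity of $\nabla\varphi_i$ gives $\rho_j(x,x')^2\le\langle\Gamma_j(x)-\Gamma_j(x'),x-x'\rangle$. Hence

$$\sqrt{\mu_j}\,\|x-x'\|\le\rho_j(x,x')\le\min\Big\{\sqrt{2\mu_0}\,\|x-x'\|,\ \frac{\|\Gamma_j(x)-\Gamma_j(x')\|}{\sqrt{\mu_j}}\Big\}. \tag{5}$$

For fixed $x,x'$ and a fixed set $B$ of $m_j$ workers, $\beta/m_j=\gamma^2\mu_{j-1}$ gives

$$\mathbb E\|\varepsilon_B(x)-\varepsilon_B(x')\|^2\le\gamma^2\mu_{j-1}\,\rho_{j-1}(x,x')^2. \tag{6}$$

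The membership of every batch is determined by the schedule and the colors. In Sections A.2–A.4 we condition on colors for which no shortage occurs. Batches are then fixed sets of workers. Batches of different levels are disjoint, and so are level-$j$ batches taken between two unmarkings of color $j$.

### A.2. Removing the Dependence on Lower Levels

Call a random map $A$ *accurate at level $j$* if, for every fixed $(y,g)$,

$$\big|\rho_j(A(y,g),P_j(y,g))\big|_2\le b^{-2}\rho_j(y,P_j(y,g)).$$

Fix $j\ge1$, and drop the subscript $j-1$ from $\rho,P,\Gamma,\mu$. Consider two versions of $\mathrm{Refine}_{j,q}$ that use the same level-$j$ batches.

- In $R_q^*$, every call of $\mathrm{Solve}_{j-1}$ is replaced by the exact map $P$.
- In $R_q^\circ$, these calls are replaced by random maps that are accurate at level $j-1$, and independent of each other and of the level-$j$ batches.

**Lemma A.2.** *Let $q\le D$, fix $(y,g)$, and put $r=\rho(y,P(y,g))$. Then*

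$$\text{(a)}\ \ \big|\rho(R_q^*(y,g),P(y,g))\big|_2\le3\gamma r,\qquad\text{(b)}\ \ \big|\rho(R_q^\circ(y,g),R_q^*(y,g))\big|_2\le b^{-q-2}r.$$

*Proof.* Associate with an input the vector $\zeta=\Gamma(y)-g$, so that $P(y,g)=\Gamma^{-1}(\zeta)$. Step 3 of Algorithm 3 changes it to

$$\zeta'=\zeta-\varepsilon_B(y')+\varepsilon_B(y). \tag{7}$$

The data of $B$ are independent of $y'$, and the randomness of the second recursive call is independent of its input. We may therefore apply (6) and the induction hypotheses conditionally, and then use Minkowski's inequality.

We first prove a Lipschitz estimate. For two fixed inputs, let $u=\rho(y,\tilde y)$ and $\delta=\|\zeta-\tilde\zeta\|/\sqrt\mu$. We claim that

$$\big|\rho(R_q^*(y,g),R_q^*(\tilde y,\tilde g))\big|_2\le3\gamma u+\kappa_q\delta,\qquad\kappa_q=(1+5\gamma)^q\le2. \tag{8}$$

For $q=0$, this follows from (5). To pass from $q$ to $q+1$, let $u',\delta'$ be the $L^2$ norms of the corresponding distances between the inputs of the second call. Then $u'\le3\gamma u+\kappa_q\delta$ by induction, and $\delta'\le\delta+\gamma u+\gamma u'$ by (6) and (7). The distance between the outputs is at most

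$$3\gamma u'+\kappa_q\delta'\le5\gamma u'+2\gamma u+\kappa_q\delta\le(15\gamma^2+2\gamma)u+\kappa_{q+1}\delta.$$

This proves (8).

The input $(P(y,g),0)$ has the same $\zeta$ as $(y,g)$, and $R_q^*$ maps it to $P(y,g)$. Thus (8) implies (a).

For $q=0$, (b) is the definition of accuracy. Assume (b) for $q$, and put $e=b^{-q-2}$. Let $(y^\circ,g^\circ)$ and $(y^*,g^*)$ be the inputs of the second call in $R^\circ_{q+1}$ and $R^*_{q+1}$. By induction, (6) and (7), their distances satisfy $u'\le er$ and $\delta'\le\gamma er$. By (8),

$$\big|\rho(R_q^*(y^\circ,g^\circ),R_q^*(y^*,g^*))\big|_2\le5\gamma er.$$

Next, (a) gives $|\rho(y^\circ,P(y,g))|_2\le(e+3\gamma)r$, and so $|\rho(y^\circ,y)|_2\le2r$. By (5)–(7), $|\rho(P(y^\circ,g^\circ),P(y,g))|_2\le2\gamma r$. Therefore $|\rho(y^\circ,P(y^\circ,g^\circ))|_2\le(e+5\gamma)r$, and induction gives

$$\big|\rho(R_q^\circ(y^\circ,g^\circ),R_q^*(y^\circ,g^\circ))\big|_2\le e(e+5\gamma)r.$$

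The two displayed bounds sum to $e(e+10\gamma)r\le er/b$. ∎

### A.3. The Ideal Solver

For $j\ge1$, let $\mathrm{Solve}_j^*$ be Algorithm 2 with $\mathrm{Refine}_{j,D}$ replaced by $R_D^*$. Let $\mathrm{Solve}_0^*=\mathrm{Solve}_0$. This solver depends only on its input, its own level-$j$ batches and its own shifts.

**Lemma A.3.** *$\mathrm{Solve}^*_j$ is accurate at level $j$. For $j\ge1$, let $r=\rho_j(y,P_j(y,g))$ and $p^t=P_{j-1}(y,g+\nu_j(y-c^t))$. Then $|\rho_{j-1}(y,p^t)|_2\le3b^2r$ for all $t$.*

*Proof.* Let $x^*=P_j(y,g)$. For $j=0$, the error has norm $\|\nabla\Phi(x^*)-\nabla\Phi(y)\|/\mu_0\le b^{-4}\|x^*-y\|$, and (5) gives accuracy.

Let $j\ge1$ and $\nu=\nu_j$. The point $x^*$ minimizes

$$H(x)=\Phi(x)+\langle g-\nabla\Phi(y),x\rangle+\tfrac{\mu_j}2\|x-y\|^2.$$

Let $M$ be the Moreau envelope of $H-H(x^*)$ with parameter $\nu$. It is $\nu$-smooth and $\nu/b^2$-strongly convex, with $M(x^*)=0$. Moreover, $p^t=c^t-\nabla M(c^t)/\nu$.

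Put $v^0=y$ and $v^{t+1}=bx^{t+1}-(b-1)x^t$, so that $c^t=(bx^t+v^t)/(b+1)$. We use the standard potential for Nesterov's method,

$$V_t=M(x^t)+\frac\nu{2b^2}\|v^t-x^*\|^2.$$

Suppose first that $x^{t+1}=p^t$, and let $s=\nabla M(c^t)$. Then $M(x^{t+1})\le M(c^t)-\|s\|^2/(2\nu)$. Also $v^{t+1}=w-bs/\nu$, where

$$w=bc^t-(b-1)x^t=(1-\tfrac1b)v^t+\tfrac1bc^t.$$

Expanding the square gives

$$V_{t+1}\le M(c^t)+\big\langle s,\tfrac1b(x^*-c^t)+(1-\tfrac1b)(x^t-c^t)\big\rangle+\frac\nu{2b^2}\|w-x^*\|^2\le(1-\tfrac1b)V_t.$$

The last step uses convexity of $\|\cdot\|^2$ and strong convexity of $M$.

Since $M$ is nonnegative and $\nu$-smooth, $\sqrt M$ is $\sqrt{\nu/2}$-Lipschitz. For an arbitrary $x^{t+1}$, it follows that

$$\sqrt{V_{t+1}}\le(1-\tfrac1{2b})\sqrt{V_t}+\sqrt\nu\,\|x^{t+1}-p^t\|. \tag{9}$$

Let $U_t=|\sqrt{V_t}|_2$, and note that $U_0\le br$. Both $x^t$ and $v^t$, and hence $c^t$, lie within $b\sqrt{2V_t/\nu}$ of $x^*$. Since $\Gamma_{j-1}(p^t)-\Gamma_{j-1}(x^*)=\nu(c^t-x^*)$, (5) gives

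$$|\rho_{j-1}(p^t,x^*)|_2\le\sqrt2\,bU_t,\qquad|\rho_{j-1}(y,p^t)|_2\le b(r+\sqrt2\,U_t). \tag{10}$$

By (4), $\|g\|\le2\mu_0r/\sqrt{\mu_j}\le2\sqrt{\mu_0}\,b^Jr$. Rounding therefore moves a point by at most $\sqrt{2\mu_0d}\,\Delta\le3\gamma r$ in the metric $\rho_{j-1}$. Together with Lemma A.2(a) and (10), this gives

$$|\rho_{j-1}(x^{t+1},p^t)|_2\le5\gamma b(r+U_t).$$

Substituting into (9) yields $U_{t+1}\le(1-\frac1{4b})U_t+5\gamma br$. Hence

$$U_t\le\big(b\exp(-t/(4b))+20b^{-4}\big)r\le2br.$$

With (10), this proves the second claim. Finally, $(K-1)/(4b)\ge5\ln b$, so

$$|\rho_j(x^K,x^*)|_2\le5\gamma br+2bU_{K-1}\le47b^{-3}r\le b^{-2}r.\qquad∎$$

### A.4. Reusing Workers

Let $\Lambda=2^DK$ and $\pi=d\,b^{3J+6-D}$.

**Lemma A.4.** *For any call of $\mathrm{Solve}_j$ in a run and any fixed input, $\mathrm{Solve}_j$ and $\mathrm{Solve}_j^*$ return different points with probability at most $\Lambda^j\pi$.*

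*Proof.* Let $\pi_j$ be the supremum of this probability, so that $\pi_0=0$. For $j\ge1$, follow the *ideal* solver, and consider its step $t$. The input of this step depends only on earlier level-$j$ batches and shifts. It is therefore independent of all data and shifts that the real algorithm uses in step $t$. Condition on this input.

Form $R_D^\circ$ by replacing each of the $2^D$ calls of $\mathrm{Solve}_{j-1}$ in step $t$ by $\mathrm{Solve}^*_{j-1}$. These ideal calls use disjoint workers of color $j-1$ and separate shifts. By Lemma A.3, they meet the requirements of Lemma A.2.

Within $R_D^\circ$, the input of each call depends only on level-$j$ batches and on the earlier ideal calls of this step. It is independent of that call's own batches and shifts, and of *all* workers of color below $j-1$. So the real call on that input agrees with the ideal call, except with probability $\pi_{j-1}$. Consequently, $\mathrm{Refine}_{j,D}$ agrees with $R_D^\circ$, except with probability $2^D\pi_{j-1}$.

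Two points $x,x'$ that are independent of the shift are rounded differently with probability at most $\|x-x'\|_1/\Delta\le\sqrt d\,\|x-x'\|/\Delta$. Now remove the conditioning, and apply Lemma A.2(b), Lemma A.3 and $r\le\|g\|/\sqrt{\mu_j}$. The outputs of $R_D^\circ$ and $R_D^*$ are rounded differently with probability at most

$$\frac{\sqrt d}\Delta\cdot\frac{3b^{-D}\|g\|}{\sqrt{\mu_{j-1}\mu_j}}\le\pi.$$

If $g=0$, all iterates equal $y$ and there is nothing to prove.

When none of these exceptions occurs at any step, the real and ideal iterates coincide, by induction on $t$. Thus $\pi_j\le\Lambda\pi_{j-1}+K\pi$, which implies $\pi_j\le2K\Lambda^{j-1}\pi\le\Lambda^j\pi$. ∎

### A.5. Proof of Proposition 4.2

For $\theta=1$, Lemma A.1 bounds the excess risk by $2GR/\sqrt n$. Let $\theta\ge2$.

*The ideal run.* Condition on colors with no shortage, and use $\mathrm{Solve}^*_j$ in Algorithm 1. Then $z_{j+1}$ depends only on earlier shifts and on workers of color above $j$. Define

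$$\Psi_j(z)=\min_x\ \Phi(x)+\tfrac{\mu_j}2\|x-z\|^2.$$

Condition on $z=z_{j+1}$, and let $p=P_j(z,\nabla\Phi(z))$ attain this minimum. By Lemma A.1 and (5),

$$r^2:=\rho_j(z,p)^2\le\mu_j\|z-p\|^2+\frac{4\sigma^2}\beta,\qquad|\rho_j(P_j(z,g),p)|_2\le\eta:=\frac\sigma{b^5\sqrt\beta}.$$

Lemma A.3 gives $|\rho_j(z_j,p)|_2\le b^{-2}r+2\eta$. Since $\Psi_{j-1}(z_j)\le\Phi(p)+\frac{b^2}2\rho_j(z_j,p)^2$, we obtain

$$\mathbb E\Psi_{j-1}(z_j)\le\Phi(p)+b^{-2}r^2+4b^2\eta^2\le\Psi_j(z)+\frac{5\sigma^2}{b^2\beta}.$$

We have $\Phi\le F$ on $X$, $\mu_J\le\beta/\theta^2$ and $10J\le b^2$. Summing over $j$ therefore gives

$$\mathbb E\Psi_0(z_1)\le\min_XF+\frac{\beta R^2}{2\theta^2}+\frac{G^2}{n\beta}.$$

The final worker has color $0$, so its data are independent of $z_1$. Let $w$ attain $\Psi_0(z_1)$. The inequality $\frac\beta4\|x-z_1\|^2\le\frac\beta2\|x-w\|^2+\frac\beta2\|w-z_1\|^2$ shows that the output satisfies

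$$f_i(\hat x)\le\varphi_i(w)+\tfrac{\mu_0}2\|w-z_1\|^2.$$

By Lemma A.1, the expected excess risk of the ideal run is at most

$$\frac{\beta R^2}{2\theta^2}+\frac{5G^2}{n\beta}=\frac{19}6\cdot\frac{GR}{\sqrt n\,\theta}.$$

*The real run.* The parameters satisfy $J\le3a/2$, $K\le b^2$, $\Lambda^J\le b^{3a+30}$ and $dn\theta\le b^a$.

In the ideal run, the input of each solver called by Algorithm 1 is independent of everything that the corresponding real call uses. By Lemma A.4, the real and ideal runs differ with probability at most

$$J\Lambda^J\pi\le d\,b^{37-12.5a}\le d\,b^{-3a}.$$

For $j\ge1$, there are at most $2\Lambda^{J-j}$ calls of $\mathrm{Solve}_j$ and at most $2\Lambda^{J-j+1}$ barriers of level $j$. There is one barrier of level $0$.

At most $4^DK$ level-$j$ batches are taken between unmarkings. A shortage thus requires a barrier with fewer than $4^DKm_j$ responders of color $j$, which is at most half the expected number. The responders do not depend on the colors. By the Chernoff bound, a shortage has probability at most $3J\Lambda^J\exp(-b^6)\le b^{-3a}$.

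The two exceptional probabilities sum to at most $1/(3n\theta)$. Every output lies in $X$ and has excess risk at most $2GR$. Since $\frac{19}6+\frac23\le4$, the risk bound follows.

*The cost.* Using $b^J\le b^3\theta$ and $\Lambda/b=20a^22^{20a}$, we get

$$\sum_l\sqrt{S_l}\le2(J+1)(\Lambda/b)^{J+1}b^{J+4}\sqrt{2(J+1)4^DK}\le\theta\,2^{O(a^2)}.\qquad∎$$

### A.6. Proof of Theorem 4.3

The schedule is finite, so some barrier, say the $L$th, is never completed. Let $t_l$ be the completion time of the $l$th barrier, with $t_0=0$ and $t_L=\infty$. Every job counted by $W(t_{l-1},t_l)$ answers the $l$th query before that barrier completes. Hence $1+W(t_{l-1},t_l)\le S_l$, and

$$\Theta\le\sum_{l\le L}\sqrt{S_l}.$$

Let $\theta\ge2$ be the target of the unfinished run. The run with target $\theta/2$ completed a barrier of size at least $(\theta/2)^2$, so $\theta\le2\sqrt N$. Summing the cost bound of Proposition 4.2 over all runs gives $\Theta\le2\theta\exp(O(\log^{2/3}(2dnN)))$. The reported point has expected excess risk at most $8GR/(\sqrt n\,\theta)$, and the theorem follows. ∎

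## Appendix B. Proof of Theorem 4.4

We use chains whose links are divided among workers, as in Arjevani & Shamir (2015) and Lee et al. (2017). They are hidden by a random rotation and flat regions, as in Woodworth & Srebro (2016). Here the rarity of the links changes along each chain so as to match an optimal partition in (2). Auxiliary notation is independent of Appendix A.

**Construction.** Fix an optimal partition. Let $I_l=[t_{l-1},t_l)$ and $W_l=W(t_{l-1},t_l)$, and note that $L\le\Theta\le\sqrt{N+1}$. Put

$$B=\lceil\log_2(4(N+1)^{3/2})\rceil,\qquad H=2BL.$$

Divide the positions $1,\dots,H$ into $L$ consecutive segments of length $2B$. For $h$ in segment $l$, let $w_h$ be the power of two in $[2n(1+W_l),\,4n(1+W_l))$. Set $w_{H+1}=0$, and define

$$C=\max_hw_h,\quad s_h=\sqrt{w_h+w_{h+1}},\quad Z=\sum_{h=1}^Hs_h,\quad\alpha_h^2=\frac{R^2s_h}{CZ},\quad A=\frac{GR}{\sqrt2\,CZ}.$$

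Then $Z\le2\sum_h\sqrt{w_h}\le8B\sqrt n\,\Theta$.

Take uniformly random orthonormal vectors $u_{k,h}\in\mathbb R^d$, for chains $k\le C$ and positions $h\le H$. Put $\xi_{k,h}(x)=\langle u_{k,h},x\rangle/\alpha_h$ and $\xi_{k,0}=1$. Let $\eta=1/(6H)$ and $\psi(t)=\max\{|t|-2\eta,0\}$.

A sample $\omega$ consists of independent uniform residues $\omega_h$ modulo $w_h$. It *holds* link $(k,h)$ if $k\equiv\omega_h\pmod{w_h}$. Its loss is

$$\ell(x;\omega)=A\sum_{(k,h)\text{ held by }\omega}w_h\,\psi\big(\xi_{k,h}(x)-\xi_{k,h-1}(x)\big).$$

This function is convex. A sample holds $C/w_h$ links at position $h$. Splitting a subgradient according to the two ends of each link bounds its squared norm by

$$2A^2C\sum_h\frac{w_h+w_{h+1}}{\alpha_h^2}=G^2.$$

The risk is $F=A\sum_{k,h}\psi(\xi_{k,h}-\xi_{k,h-1})$. It vanishes at $\sum_{k,h}\alpha_hu_{k,h}$, which has norm $R$. On the other hand, any chain with $|\xi_{k,H}(x)|<\eta$ contributes at least $A(1-\eta-2\eta H)\ge A/2$ to $F(x)$.

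**Missing links.** Call chain $k$ *good* if two conditions hold in every segment $l$:

1. Some link in the first half of the segment is held by none of the $W_l$ workers counted for $I_l$.
2. For each worker, some link in the second half is not held by that worker.

Each of these sets of workers has at most $n(1+W_l)$ samples. It therefore holds a given link of segment $l$ with probability at most $1/2$, independently across positions. So a chain is good with probability at least $1-L(N+1)2^{-B}\ge3/4$.

Condition on the samples and on the algorithm's random seed. For each good chain, give every job a *cut* position as follows. If the job starts and ends in $I_l$, its cut is the first position supplied by condition 1. If it starts in $I_l$ and ends later, its cut is the first position supplied by condition 2 for its worker.

If one job ends by the time another starts, its cut is no larger. Indeed, suppose the second job starts in $I_l$. Then the first either started in an earlier interval, or lies entirely in $I_l$.

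**The truncated run.** Run the algorithm with modified answers. In each job, delete from every good chain the links at or beyond that job's cut. Call $u_{k,h}$ *hidden* for the job if chain $k$ is good and $h$ is at or beyond the cut. By the ordering of the cuts, everything computed in a job is a function of the vectors that are not hidden for it. Likewise, the final output does not depend on $u_{k,H}$ for any good $k$, and we call these vectors hidden for the output.

Given the vectors that are not hidden, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-CH$. Let $x\in X$ be a point returned by an oracle call, or the output. The spherical cap bound and $\alpha_h^2\ge R^2/(CZ)$ give, for each of its hidden vectors,

$$\Pr\big(|\xi_{k,h}(x)|\ge\eta\big)\le2\exp\Big(-\frac{d-CH}{72H^2CZ}\Big).$$

There are at most $CH(Q|\mathcal S|+1)$ such events, and $H^2CZ=O(B^3n^{3/2}N^{5/2})$. Under the assumed bound on $d$, with probability at least $3/4$ none of them occurs.

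Suppose that none occurs. A worker does not hold the link at its cut, so both ends of every deleted link that it holds are hidden. All those links vanish in a neighborhood of the returned point. The true and truncated losses therefore agree there. By convexity, this point also minimizes the true oracle problem, and that minimizer is unique. The values and subdifferentials agree as well. Thus the real run equals the truncated run, and every good chain contributes at least $A/2$ to the excess risk.

Averaging over the vectors, the samples and the seed gives

$$\mathbb EF(\hat x)-\min_XF\ge\frac34\cdot\frac34\cdot\frac{CA}2\ge\frac{GR}{46B\sqrt n\,\Theta}.$$

Some fixed choice of the vectors attains this bound. Since $B=O(\log(N+1))$, the theorem follows. ∎

## Appendix C. Proof of Corollary 4.5

Consider an interval of a partition that contains $h$ of the times $0,\dots,T$. Its $W$ counts the workers served at least twice in it.

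If $h\ge2\tau$, then $W=N$. Suppose instead that $h<2\tau$. Counting services gives $Sh\le N+Wh$, so either $h<2N/S$ or $W\ge S/2$. In both cases,

$$\sqrt{1+W}\ge\frac h{3(N/S+\tau/\sqrt S)}.$$

Summing over the partition gives $\Theta\ge\min\{\sqrt N,\ T/(3(N/S+\tau/\sqrt S))\}$.

For the converse, consider two schedules.

- Serve the workers cyclically, $S$ at a time. Cutting at time $1$ and then after every $\lfloor N/S\rfloor$ time units leaves no job inside any interval. Hence $\Theta\le2+2TS/N\le4TS/N$.
- Serve $S$ fixed workers at every time, and all others at the multiples of $\tau$. Cutting at those multiples gives $\Theta\le(1+T/\tau)\sqrt{S+1}\le3T\sqrt S/\tau$.

One of these has $\Theta\le8T/(N/S+\tau/\sqrt S)$, and both have $\Theta\le\sqrt{N+1}$. Theorems 4.3 and 4.4 now give the statement about the risk. ∎
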